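# Sharp oracle properties of the posterior median in multivariate Bayesian variable selection with three levels of sparsity

Claude

*Autonomous unpublished manuscript*

*Abstract:* Spike-and-slab priors that select groups of predictors, predictors within groups and responses within predictors are used in multi-trait genetic fine mapping. The oracle property of their posterior median has been stated only for orthogonal designs of fixed dimension with fixed effects. We prove it for correlated designs and responses, with growing dimensions and possibly more predictors than samples. The median is asymptotically equivalent to generalized least squares on the true support, which also corrects the limiting covariance given earlier. We then find the minimax signal threshold for recovering a three-level support. When the restricted condition number tends to one, its constant is exact, and the posterior median attains it once the prior is conditioned on the sizes of the selected blocks. Without this conditioning, the best tuned median loses a factor of at most 9/8, and this factor cannot be lowered. For designs of full rank, a top-down version of the median attains the threshold without knowing the sparsity.

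*Key words and phrases:* Exact recovery, hierarchical sparsity, minimax threshold, posterior median, spike-and-slab prior.

## 1. Introduction

Sparsity in modern regression problems is often nested. In multi-trait fine mapping, few genomic regions contain causal variants, few variants in such a region are causal, and each causal variant affects only some traits. Spike-and-slab priors (Mitchell and Beauchamp, 1988; Kuo and Mallick, 1998) express this structure through binary indicators. Their posterior median selects and estimates at the same time (Johnstone and Silverman, 2004). Xu and Ghosh (2015) proved an oracle property of the median for grouped predictors, and Liquet et al. (2017) and Zhu et al. (2019) treated related models. Canida et al. (2022) introduced a prior with all three levels and stated selection consistency and asymptotic normality for its median.

Their theorem keeps the dimensions and the effects fixed and assumes an orthogonal design. Thresholding each least squares estimate separately is already consistent in that setting, so the theorem cannot show what the hierarchy gains. For two levels and one response, Liu et al. (2025) determined the signal strength needed for exact recovery up to constants. To our knowledge, the exact constant for nested supports has not been found, even with two levels.

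This paper makes four contributions. (1) We prove the oracle property of the posterior median in growing dimension, for correlated designs and responses, with the efficient limiting covariance. (2) We find the minimax threshold for three-level support recovery and a prior whose median attains it. (3) We show that the original prior, optimally tuned, comes within a factor 9/8 of this threshold, and that this loss does occur. (4) We give an adaptive rule that has no such loss.

Section 2 recalls the earlier result, and Section 3 states ours. Section 4 compares them with related work, Section 5 gives examples, and Section 6 discusses limitations. The proofs are collected in the Supplement.

## 2. Review of the posterior median in Bayesian variable selection

Consider the regression of $q$ responses on $p$ fixed predictors,
$$
Y=XB+E, \tag{2.1}
$$
where the $n$ rows of $E$ are independent $N_q(0,\Sigma)$. The predictors form $G$ groups of size $m$. Write $\beta_{gj,k}$ for the effect of predictor $j$ of group $g$ on response $k$. With fixed, common hyperparameters, the prior of Canida et al. (2022) is
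$$
\begin{gathered}
\beta_{gj,k}=\alpha_g\gamma_{gj}\omega_{gj,k}\,b_{gj,k},\qquad \vec b_{gj}\sim N_q(0,s^2\Sigma),\\
\alpha_g\sim \mathrm{Bern}(\pi^{(\alpha)}),\quad \gamma_{gj}\sim \mathrm{Bern}(\pi^{(\gamma)}),\quad \omega_{gj,k}\sim \mathrm{Bern}(\pi^{(\omega)}),
\end{gathered}\tag{2.2}
$$
with independent draws. Let $B^0$ be the true matrix and $\mathcal A$ its support. Let $\widehat B^{Med}$ be the entrywise posterior median and $\mathcal A_n$ its support.

Theorem 3.1 of that paper takes $p$, $q$, $B^0$ and $\Sigma$ as fixed, with $\Sigma$ known. It assumes $X^TX=nI$, $\sqrt n s^2\to\infty$ and $\log(s^2)/n\to0$. It asserts that $P(\mathcal A_n=\mathcal A)\to1$ and that $\sqrt n(\widehat B^{Med}_{\mathcal A}-B^0_{\mathcal A})$ is asymptotically normal with covariance taken from $I\otimes\Sigma$.

The argument there uses a marginal posterior for $\beta_{gj,k}$ that depends on the data only through one least squares estimate. The posterior of (2.2) does not have this form in general. The shared indicators tie together a whole group, and residual correlation ties together the responses. We therefore work with the joint posterior.

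## 3. Sharp oracle properties for three-level variable selection

### 3.1 The model

We arrange the $pq$ coefficients in a tree of *blocks*. Level 0 is the whole matrix, level 1 consists of the groups, level 2 of the predictors, and level 3 of single coefficients. A block of level $\ell-1$ has $m_\ell$ children, where $(m_1,m_2,m_3)=(G,m,q)$. For a support $S$, let $N_\ell(S)$ count the blocks of level $\ell$ that meet $S$, and put $N_\ell=N_\ell(\mathcal A)$. A block $v$ is *active* if $\mathcal A_v=\mathcal A\cap v$ is nonempty.

Given $\alpha_g=1$, a predictor has no nonzero effect with probability $P_0=1-\pi^{(\gamma)}+\pi^{(\gamma)}(1-\pi^{(\omega)})^q$. Summing out the indicators gives $\Pi(S)\propto\prod_{\ell=1}^3w_\ell^{N_\ell(S)}$, where
$$
w_1=\frac{\pi^{(\alpha)}P_0^m}{1-\pi^{(\alpha)}+\pi^{(\alpha)}P_0^m},\qquad w_2=\frac{\pi^{(\gamma)}(1-\pi^{(\omega)})^q}{P_0},\qquad w_3=\frac{\pi^{(\omega)}}{1-\pi^{(\omega)}}.
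$$
Put $\psi=ns^2$ and define the penalties
$$
\lambda_1=-\log w_1,\qquad\lambda_2=-\log w_2,\qquad\lambda_3=\log(\sqrt\psi/w_3).
$$
For any $s^2$, every triple in $[0,\infty)^2\times\mathbb R$ arises from some $\pi^{(\alpha)},\pi^{(\gamma)}\in(0,1]$ and $\pi^{(\omega)}\in(0,1)$. We specify the prior through this triple.

We allow the prior to be conditioned on $S\in\mathcal S$ for a family $\mathcal S$ of supports. Let $f_2,f_3\ge1$ be integers such that, in every $S\in\mathcal S$, each selected group has at least $f_2$ selected predictors and each selected predictor has at least $f_3$ selected responses. The original prior has all supports in $\mathcal S$ and $f_2=f_3=1$.

Finally, stack the rows of $\sqrt n B$ into a vector $\theta$, and put
$$
K=(X^TX/n)\otimes\Sigma^{-1},\qquad \theta_{\min}=\min_{i\in\mathcal A}|\theta^0_i|.
$$
A set used as a subscript denotes a subvector or a principal submatrix. All quantities except $C_0$ and $\epsilon$ below may depend on $n$.

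### 3.2 Posterior median as an oracle estimator

For a smallest admissible block at each level, we compare the penalty per coefficient $\Lambda_\ell$ with the search cost per coefficient $H_\ell$:
$$
\begin{aligned}
\Lambda_3&=\lambda_3, & H_3&=\log(N_2q),\\
\Lambda_2&=\lambda_3+\frac{\lambda_2}{f_3}, & H_2&=\frac{\log(N_1m)}{f_3}+\log\frac q{f_3},\\
\Lambda_1&=\lambda_3+\frac{\lambda_2}{f_3}+\frac{\lambda_1}{f_2f_3},\qquad & H_1&=\frac{\log G}{f_2f_3}+\frac{\log(m/f_2)}{f_3}+\log\frac q{f_3}.
\end{aligned}
$$
An active block $v$ of level $\ell$ has total penalty $c(v)=\sum_{i\ge\ell}\lambda_iN_i(\mathcal A_v)$. Our conditions are as follows, for constants $C_0\geq 1$ and $\epsilon>0$.

**(A1)** We have $\emptyset\ne\mathcal A\in\mathcal S$, $\Sigma\succeq C_0^{-1}I$ and $\max_k\Sigma_{kk}\le C_0$. For every $S\in\mathcal S$, the eigenvalues of $K_{S\cup\mathcal A}$ lie in $[\kappa,\rho\kappa]\subset[C_0^{-1},C_0]$.

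**(A2)** $\|\theta^0\|/\psi\to0$ and $\|\theta^0\|^2/(\psi\theta_{\min}^2)\to0$.

**(A3)** $\Lambda_\ell-(1+\epsilon)\rho H_\ell\to\infty$ for $\ell=1,2,3$.

**(A4)** Every active block $v$ of level $\ell\in\{1,2,3\}$ satisfies
$$
\sqrt\kappa\,\|\theta^0_v\|\ge(1+\epsilon)\big\{\sqrt{2\log N_\ell}+\sqrt{2c(v)}\big\}.
$$

Let $\widehat B^{GLS}$ be the generalized least squares estimator restricted to $\mathcal A$.

**Theorem 3.1 (Oracle property in growing dimension).** *Under (A1)–(A4), $P(\mathcal A_n=\mathcal A)\to1$, and in probability*
$$
\Pi(\mathcal A\mid Y)\to1,\qquad\sqrt n\,\|\widehat B^{Med}-\widehat B^{GLS}\|_F\to0 .
$$
*Consequently, for any nonzero vectors $t_n\in\mathbb R^{\mathcal A}$,*
$$
\frac{\sqrt n\;t_n^T(\widehat B^{Med}_{\mathcal A}-B^0_{\mathcal A})}{(t_n^TK_{\mathcal A}^{-1}t_n)^{1/2}}\ \xrightarrow{d}\ N(0,1).
$$

Section S1 contains the proof.

**REMARKS:**

1. The theorem covers the setting of Section 2 for any $B^0\neq0$. There, $\sqrt ns^2\to\infty$ gives (A2) and (A3), and $\log(s^2)/n\to0$ gives (A4). The proof tolerates bounded factors in the prior odds. In fixed dimension it therefore covers every fixed prior on supports with $\Pi(\mathcal A)>0$, including unequal groups and beta hyperpriors.

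2. The theorem corrects the limiting covariance. Suppose $X^TX=nI$ and a predictor affects the set $J$ of responses. Its estimates have limiting covariance
$$
\Sigma_{JJ}-\Sigma_{JJ^c}\Sigma_{J^cJ^c}^{-1}\Sigma_{J^cJ},
$$
which equals the previously stated $\Sigma_{JJ}$ only when $\Sigma_{JJ^c}=0$. For two standardized responses with correlation $\varrho$, of which one is affected, the variance is $1-\varrho^2$ instead of 1. This is the efficiency gain of Zellner (1962).

### 3.3 The exact signal threshold

From now on $pq\to\infty$ and $\epsilon\in(0,1)$. Let $r=(r_1,r_2,r_3)$ be positive integers with $2r_\ell\le m_\ell$. Let $\mathcal S_r$ contain the nonempty supports in which every selected block of level $\ell-1$ has between $r_\ell$ and $2r_\ell$ selected children, for $\ell=1,2,3$. Define
$$
\Theta(r,a)=\{B^0:\ \mathcal A\in\mathcal S_r,\ \theta_{\min}\ge a\}.
$$
Put $R_\ell=r_1\cdots r_\ell$, $R_0=1$, $(d_1,d_2,d_3)=(r_2r_3,r_3,1)$, and
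$$
x_\ell=\frac{\log R_\ell}{d_\ell},\qquad y_\ell=\sum_{i=\ell}^3\frac{\log(m_i/r_i)}{d_i}.
$$
The two thresholds of interest are
$$
a^*=\max_{1\le\ell\le3}\big\{\sqrt{2x_\ell}+\sqrt{2x_\ell+2y_\ell}\big\},\qquad
a^\dagger=\max_{1\le\ell\le3}\big\{\sqrt{2x_\ell}+\sqrt{2x_3+2y_\ell}\big\}.
$$

**Theorem 3.2 (Minimax threshold).** *Suppose that (A1) holds with $\mathcal S=\mathcal S_r$ for every $\mathcal A\in\mathcal S_r$, with common $\kappa$ and $\rho$.*

*(a) If $\sqrt{\rho\kappa}\,a\le(1-\epsilon)a^*$, then*
$$
\sup_{\widehat{\mathcal A}}\ \inf_{B^0\in\Theta(r,a)}P(\widehat{\mathcal A}=\mathcal A)\to0,
$$
*where the supremum is over all selection rules.*

*(b) Suppose $\sqrt{\kappa/\rho}\,a\ge(1+\epsilon)a^*$. Condition the prior on $\mathcal S_r$, take $(f_2,f_3)=(r_2,r_3)$, and choose the penalties so that*
$$
\Lambda_\ell=(1+\epsilon/3)\,\rho\max_{i\ge\ell}(x_i+y_i)+a^*.
$$
*Then the conclusions of Theorem 3.1 hold for every sequence $B^0\in\Theta(r,a)$ and every $s^2$ satisfying (A2).*

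Thus, when $\rho\to1$, the critical size of the smallest effect is exactly $a^*/\sqrt{\kappa n}$ to first order. The next result removes the conditioning on block sizes.

**Theorem 3.3 (Threshold of the original prior).** *Let $f_2=f_3=1$.*

*(a) Suppose $\sqrt{\kappa/\rho}\,a\ge(1+\epsilon)a^\dagger$, and choose*
$$
\lambda_\ell=(1+\epsilon/3)\rho\log(m_\ell/r_\ell)\quad(\ell=1,2),\qquad\lambda_3=(1+\epsilon/3)\rho\log(R_2q)+a^*.
$$
*Under (A1) and (A2), the conclusions of Theorem 3.1 hold for every sequence $B^0\in\Theta(r,a)$. If $X^TX=nI$, $\Sigma=I$ and $\kappa=\rho=1$, then $\psi\to\infty$ can replace (A2) for selection consistency, which is then uniform over $\Theta(r,a)$.*

*(b) Suppose $X^TX=nI$, $\Sigma=I$, $\psi\to\infty$ and $r_2r_3$ is bounded. If $a\le(1-\epsilon)a^\dagger$, then for every deterministic choice of hyperparameters in the unconditioned prior (2.2),*
$$
\inf_{B^0\in\Theta(r,a)}P(\mathcal A_n=\mathcal A)\to0 .
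$$

*(c) Always $a^*\le a^\dagger\le\frac98a^*$. There are sequences with bounded $r_2r_3$ along which $a^\dagger/a^*\to9/8$.*

These theorems are proved in Sections S2 and S3.

**REMARKS:**

1. The loss has a simple cause. The original prior must exclude isolated false coefficients, and it charges the resulting penalty to every coefficient of a true block. Since $a^\dagger\le a^*+\sqrt{2\log R_3}$, the loss vanishes when $\log R_3=o(a^{*2})$.

2. Theorem 3.2 also holds for $q=r_3=1$. Its proof uses $2r_\ell\le m_\ell$ only at one level attaining $a^*$, and level 3 is then dominated by level 2. For double sparse regression with one response this gives
$$
a^*=\max\Big\{\sqrt{2\log(r_1r_2)}+\sqrt{2\log(r_1m)},\ \ \sqrt{\tfrac{2\log r_1}{r_2}}+\sqrt{\tfrac{2\log G}{r_2}+2\log\tfrac m{r_2}}\Big\}.
$$

### 3.4 Adaptive selection: a top-down posterior median

The priors in Section 3.3 depend on $r$. This can be avoided by taking medians one level at a time. Suppose $X$ has full column rank. Let $\tilde\theta\sim N(\theta^0,K^{-1})$ be the least squares estimator, and let $\Gamma_v$ be the covariance of $\tilde\theta_v$.

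We define a prior $\pi_v$ on the pattern $U\subset v$ of a selected block recursively. A selected coefficient belongs to $U$. A selected block with $b$ children draws a probability from $\mathrm{Beta}(1,b)$ and selects each child independently with that probability. Beta priors of this kind were studied by Castillo and van der Vaart (2012).

Put $\varphi=\log\log(pq)$. We use a flat prior outside $v$ and Zellner's (1986) slab with scale $\varphi$ on $U$. The Bayes factor against $\theta_v=0$ is then
$$
BF_v=\sum_{U\subset v}\pi_v(U)(1+\varphi)^{-|U|/2}\exp\Big\{\frac{\varphi\,\|P_U\Gamma_v^{-1/2}\tilde\theta_v\|^2}{2(1+\varphi)}\Big\},\tag{3.1}
$$
where $P_U$ projects onto the span of the columns of $\Gamma_v^{-1/2}$ indexed by $U$.

Start by retaining the block of level 0, and for $\ell=1,2,3$ do the following.

1. Take as candidates the children of the blocks retained at level $\ell-1$, and let $\widehat M_\ell$ be their number.
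2. Give the indicator of each candidate prior odds $1/(\varphi\widehat M_\ell)$. Retain the candidate if the posterior median of its indicator is one, that is, if $BF_v>\varphi\widehat M_\ell$.

Let $\widehat{\mathcal A}^{TD}$ be the set of retained coefficients. We estimate them by their posterior median under a flat prior on this set.

**Theorem 3.4 (Adaptation).** *Let $\Sigma$ be any positive definite matrix. Suppose $\mathcal A\in\mathcal S_r$ for some unknown $r$, and every active block of level 1, 2 or 3 satisfies*
$$
\|\Gamma_v^{-1/2}\theta_v^0\|\ge(1+\epsilon)|\mathcal A_v|^{1/2}a^*.\tag{3.2}
$$
*Once $pq$ exceeds a constant depending only on $\epsilon$, with probability at least $1-6/\varphi$ we have $\widehat{\mathcal A}^{TD}=\mathcal A$ and the estimator equals $\widehat B^{GLS}$. Condition (3.2) holds on $\Theta(r,a)$ whenever $K\succeq\kappa I$ and $\sqrt\kappa\,a\ge(1+\epsilon)a^*$.*

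Section S4 contains the proof.

**REMARK:** When $K=I$, this single rule matches the lower bound of Theorem 3.2 for all $r$. In that case (3.1) can be evaluated through elementary symmetric polynomials, in $O(pq^2+pm)$ operations for all blocks.

## 4. Other related methods

The closest results fall into three classes.

- **Bayesian selection in high dimension.**
  - Narisetty and He (2014), Castillo et al. (2015) and Ning et al. (2020) prove selection consistency, the last for multivariate responses with unknown covariance. They do not give thresholds for nested sparsity. Bounding a sum of posterior odds, as in Section S1, is a standard device from this literature.
  - Yang et al. (2026) treat response-specific selection by variational Bayes with unknown covariance. In fixed dimension they obtain the analogue of $K_{\mathcal A}^{-1}$ as the leading variational covariance. Their high-dimensional result has fixed $q$, boundedly many effects and $\theta_{\min}^2\gg\log(pq)$.

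- **Minimax support recovery.**
  - Liu et al. (2025) is the closest work. For two levels and one response they obtain the optimal rate and oracle normality, with sub-Gaussian errors and a polynomial-time algorithm. Their sufficient condition carries a constant of at least $2\sqrt{40}$, and their tuning uses the sparsity levels. Zhang et al. (2026) prove double sparse selection consistency for complexity penalties.
  - Exact constants are known for unstructured vectors (Butucea et al., 2018) and for a planted submatrix (Butucea et al., 2015). The latter threshold is also a maximum of three terms, but all active rows share the same columns. Kolar et al. (2011) and Butucea et al. (2023) study recovery of the active rows alone. Our lower bound adapts the block prior used in the latter paper.

- **Hierarchical testing.** Top-down testing appears in Meinshausen (2008), and adjustment for the number of selected families in Benjamini and Bogomolov (2014). Applying Markov's inequality to a Bayes factor is a standard use of e-values (Vovk and Wang, 2021). Theorem 3.4 shows that a combination of these ideas attains the exact threshold.

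## 5. Examples

**Example I: The gain from the hierarchy.** Let $K=I$, $r=(1,t,t)$, $m=q=2t$ and $G=t^{t^2}$, with $t\to\infty$. Then
$$
a^*\sim a^\dagger\sim4\sqrt{\log t}\sim\sqrt{8\log\log(pq)}.
$$
Thresholding the least squares estimates at a common level needs signals of order $\sqrt{\log(pq)}$.

**Example II: Correlated traits and $p\gg n$.** Let $\Sigma=(1-\varrho)I+\varrho\mathbf 1\mathbf 1^T$ with fixed $\varrho\in[0,1)$, and let $r_3=o(q)$. Principal submatrices of $(1-\varrho)\Sigma^{-1}$ of order at most $4r_3$ have eigenvalues in $[1-4r_3/q,1]$. Suppose that those of $X^TX/n$ of order at most $8R_2$ have eigenvalues $1+o(1)$. This holds with probability tending to one for a standard Gaussian design with $R_2\log p=o(n)$. Then $\rho\to1$ and $\kappa\to1/(1-\varrho)$, so the exact threshold for the smallest effect is $a^*\sqrt{(1-\varrho)/n}$.

**Example III: The largest loss.** Let $r=(t,1,16)$ and $(G,m,q)=(2t,t^{48},32)$, with $t\to\infty$. Up to bounded terms,
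$$
x_1=x_2=\tfrac1{16}\log t,\qquad x_3=\log t,\qquad y_1=y_2=3\log t,\qquad y_3=0.
$$
Hence $a^*\sim2\sqrt{2\log t}$ and $a^\dagger\sim\frac94\sqrt{2\log t}$.

## 6. Discussion

The three-level posterior median keeps its oracle property well beyond fixed orthogonal designs. With suitable penalties it recovers effects that separate thresholding misses, and with conditioning on block sizes it reaches the minimax threshold.

Our results have several limits. As in the original theorem, the errors are Gaussian and $\Sigma$ is known. The two bounds in Theorem 3.2 differ by the factor $\rho$, so they give the exact constant only when $\rho\to1$. The converse in Theorem 3.3(b) is proved only for bounded $r_2r_3$. The adaptive rule needs a design of full rank, and we make no claim about the cost of computing the posterior for correlated designs.

# Supplementary Material

## S1. Proof of Theorem 3.1

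Throughout, $n$ is large and $C\ge1$ denotes constants depending only on $C_0$ and $\epsilon$. Fix $\eta>0$ such that
$$
(1+\epsilon)^{-1}+2\sqrt{2\eta}\le1-\eta,\tag{S1}
$$
and put $\kappa'=(1-\eta)\kappa$. By (A3), $\lambda_3\ge H_3$ and $\lambda_3\to\infty$. Hence (A4) gives $\theta_{\min}\to\infty$. Since $\|\theta^0\|^2\ge|\mathcal A|\theta_{\min}^2$, (A2) gives $|\mathcal A|/\psi\to0$.

**Step 1: A product bound on the posterior odds.** Up to a constant, the log likelihood is $\mathcal L(\theta)=\theta^Tu-\theta^TK\theta/2$. Here $u$ stacks the rows of $n^{-1/2}X^TY\Sigma^{-1}$, so $u\sim N(K\theta^0,K)$.

Let $\hat\theta$ correspond to $\widehat B^{GLS}$. Then $\hat\theta_{\mathcal A}\sim N(\theta^0_{\mathcal A},K_{\mathcal A}^{-1})$, and thus $\|\hat\theta\|=O_P(\|\theta^0\|)$. The score $\xi=u-K\hat\theta$ vanishes on $\mathcal A$.

For $S\in\mathcal S$ write $T=S\setminus\mathcal A$ and $D=\mathcal A\setminus S$. The vector $\xi_T$ is centered normal, with covariance
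$$
K_T-K_{T\mathcal A}K_{\mathcal A}^{-1}K_{\mathcal AT}\preceq\rho\kappa I.
$$
Put $V=I_p\otimes\Sigma$ and $J_S(\theta)=\theta_S^TV_S^{-1}\theta_S/(2\psi)$. Let $\mu^S$ maximize $\mathcal L-J_S$ over vectors supported on $S$, and let $Q(S)$ be the maximum. Given $S$, the posterior is normal with mean $\mu^S$ and precision $K_S+\psi^{-1}V_S^{-1}$. Gaussian integration gives
$$
\Pi(S\mid Y)\propto e^{Q(S)-\mathrm{pen}(S)}\big\{\det V_S\,\det(K_S+\psi^{-1}V_S^{-1})\big\}^{-1/2},
$$
where $\mathrm{pen}(S)=\sum_\ell\lambda_\ell N_\ell(S)$. We compare each factor with its value at $\mathcal A$.

*Determinants.* We have $K_S\preceq K_S+\psi^{-1}V_S^{-1}\preceq(1+C_0^2/\psi)K_S$ and $(1+C_0^2/\psi)^{|\mathcal A|}\to1$. Within $S\cup\mathcal A$, adding one index multiplies a principal minor of $K$ or $V$ by a Schur complement in $[C_0^{-1},C_0]$. Comparing both $S$ and $\mathcal A$ with $S\cap\mathcal A$ shows that, for $S\neq\mathcal A$, the determinants contribute at most $C^{|T|+|D|}$ to the odds.

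*Penalties.* Let $c^+(T)$ be the sum of $\lambda_\ell$ over all blocks that meet $T$ but not $\mathcal A$, where $\ell$ is the level of the block. Call an active block $v$ of level at least 1 *lost* if $\mathcal A_v\subset D$, and let $c^-(D)$ be the corresponding sum over lost blocks. Every active block of level at least 1 that misses $S$ is lost, so
$$
\mathrm{pen}(S)-\mathrm{pen}(\mathcal A)\ge c^+(T)-c^-(D).
$$

*Quadratic terms.* Put $h=\mu^S-\hat\theta$, so that $h_D=-\hat\theta_D$. Since $Q(\mathcal A)\ge\mathcal L(\hat\theta)-J_{\mathcal A}(\hat\theta)$,
$$
Q(S)-Q(\mathcal A)\le\xi_T^Th_T-\tfrac\kappa2\|h\|^2+J_{\mathcal A}(\hat\theta)-J_S(\mu^S).
$$
By (A2), $\|\nabla J_{\mathcal A}(\hat\theta)\|=o_P(1)$ and $J_{\mathcal A}(\hat\theta)=o_P(\theta_{\min}^2)$. We work on the event that these are at most $1$ and $\eta\kappa\theta_{\min}^2/2$, respectively.

If $D\ne\emptyset$, then $J_{\mathcal A}(\hat\theta)-J_S(\mu^S)\le\eta\kappa\|\theta^0_D\|^2/2$. If $D=\emptyset$, then $J_S\ge J_{\mathcal A}$ by block inversion, and convexity gives $J_{\mathcal A}(\hat\theta)-J_S(\mu^S)\le\|h\|$. Moreover,
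$$
\xi_T^Th_T-\tfrac{\kappa'}2\|h\|^2\le\frac{\|\xi_T\|^2}{2\kappa'}-\frac{\kappa'}2\|\hat\theta_D\|^2,\qquad(1+\|h\|)e^{\|h\|-\eta\kappa\|h\|^2/2}\le C.
$$
Combining these bounds gives, for all $S\ne\mathcal A$ in $\mathcal S$,
$$
(1+\|\mu^S-\hat\theta\|)\frac{\Pi(S\mid Y)}{\Pi(\mathcal A\mid Y)}\le W^+(T)\,W^-(D),\tag{S2}
$$
where
$$
W^+(T)=C^{|T|}e^{\|\xi_T\|^2/(2\kappa')-c^+(T)},\qquad W^-(D)=C^{|D|}e^{c^-(D)+\eta\kappa\|\theta_D^0\|^2/2-\kappa'\|\hat\theta_D\|^2/2}.
$$

**Step 2: False inclusions.** Put $\tau=1/\{(1+\epsilon)\rho\}<1$. By (S1), $\tau\rho\kappa/\kappa'$ is a constant below one. The chi-squared moment generating function therefore gives $\mathbb E\,W^+(T)^\tau\le C^{|T|}e^{-\tau c^+(T)}$. Define
$$
z_3=Ce^{-\tau\lambda_3},\qquad z_2=e^{-\tau\lambda_2}\sum_{i\ge f_3}\binom qiz_3^i,\qquad z_1=e^{-\tau\lambda_1}\sum_{i\ge f_2}\binom miz_2^i.
$$
Split $T$ into its parts in active predictors, in inactive predictors of active groups, and in inactive groups. Inside an inactive block, $T$ coincides with $S$ and so obeys the lower bounds $f_2,f_3$. Summing over the sets $T$ that arise from $\mathcal S$,
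$$
\mathbb E\Big\{\sum_{T\ne\emptyset}W^+(T)\Big\}^\tau\le\sum_{T\ne\emptyset}\mathbb E\,W^+(T)^\tau\le(1+z_3)^{N_2q}(1+z_2)^{N_1m}(1+z_1)^G-1.\tag{S3}
$$
We use the inequality $\sum_{i\ge f}\binom biz^i\le\binom bfz^f(1+z)^b\le(ebz/f)^fe^{bz}$. Together with (A3), it gives successively
$$
\begin{aligned}
N_2q\,z_3&=Ce^{H_3-\tau\Lambda_3}\to0,\\
N_1m\,z_2&\le(Ce^{H_2-\tau\Lambda_2})^{f_3}\to0,\\
G\,z_1&\le(Ce^{H_1-\tau\Lambda_1})^{f_2f_3}\to0.
\end{aligned}
$$
Each line bounds the factor $e^{bz}$ needed in the next. Hence $\sum_{T\ne\emptyset}W^+(T)=o_P(1)$.

**Step 3: False exclusions.** The sets $\mathcal A_v$ of the maximal lost blocks partition $D$, and $c^-(D)$ is the sum of their $c(v)$. Therefore $\sum_DW^-(D)\le\prod_v(1+W_v)$. The product runs over active blocks of levels 1 to 3, and
$$
W_v=C^{|\mathcal A_v|}\exp\{c(v)+\eta\Delta_v^2/2-\kappa'\|\hat\theta_v\|^2/2\},\qquad\Delta_v=\sqrt\kappa\|\theta_v^0\|.
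$$
Fix such a block $v$, of level $\ell$, and put
$$
t=\sqrt{2c(v)}+\sqrt{2\eta}\,\Delta_v,\qquad\nu=\sqrt{2\log N_\ell}+\sqrt{2\eta}\,\Delta_v.
$$
Then $\nu\le t$, because $c(v)\ge\lambda_3\ge\log(N_2q)\ge\log N_\ell$. Since $\theta_{\min}\to\infty$, we have $2|\mathcal A_v|\log C\le\eta\Delta_v^2$ for all $v$. Thus
$$
W_v\le\exp\{(t^2-\kappa'\|\hat\theta_v\|^2)/2\}.
$$
Project $\hat\theta_v$ on the direction of $\theta_v^0$. By (A4) and (S1),
$$
\sqrt{\kappa'}\|\hat\theta_v\|\ge\sqrt{1-\eta}\,\Delta_v-Z\ge t+\nu-Z,
$$
where $Z$ is centered normal with variance at most one. If $Z<\nu$, then $W_v\le e^{-t(\nu-Z)}\le e^{\nu(Z-\nu)}$. So $\min(W_v,1)\le e^{\nu(Z-\nu)}$ in all cases, and
$$
\mathbb E\min(W_v,1)\le e^{-\nu^2/2}\le N_\ell^{-1}e^{-\eta\kappa\theta_{\min}^2}.
$$
Summing over $v$ gives $\sum_vW_v=o_P(1)$, and hence $\sum_{D\ne\emptyset}W^-(D)=o_P(1)$. For a single coefficient $v=\{i\}$, $W_v<1$ implies $\kappa'\hat\theta_i^2>2\lambda_3$. Thus $\min_{i\in\mathcal A}|\hat\theta_i|\to\infty$ in probability.

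**Step 4: The median.** We have $\|\mu^{\mathcal A}-\hat\theta\|\le\|\nabla J_{\mathcal A}(\hat\theta)\|/\kappa=o_P(1)$. With (S2) and Steps 2 and 3, this gives
$$
\Pi(\mathcal A\mid Y)=1-o_P(1),\qquad\sum_S\Pi(S\mid Y)\|\mu^S-\hat\theta\|=o_P(1).\tag{S4}
$$
We may assume that $\Pi(\mathcal A\mid Y)\ge3/4$, $\|\mu^{\mathcal A}-\hat\theta\|\le1$ and $\min_{i\in\mathcal A}|\hat\theta_i|\ge1$. The median is then zero outside $\mathcal A$.

For $i\in\mathcal A$ and every $S$,
$$
|\Pi(\theta_i\le\hat\theta_i\mid S,Y)-1/2|\le C|\mu_i^S-\hat\theta_i|.
$$
If $i\in S$, this holds because the conditional law is normal with variance bounded below. If $i\notin S$, the right side is at least one.

Let $F_i$ be the posterior distribution function of $\theta_i$, and put $\delta_i=|F_i(\hat\theta_i)-1/2|$. By the triangle inequality and (S4), $\sum_{i\in\mathcal A}\delta_i^2=o_P(1)$. The component $S=\mathcal A$ makes $F_i$ increase at rate at least $1/C$ on $[\hat\theta_i-1,\hat\theta_i+1]$. Once $C\max_i\delta_i<1$, every median of $\theta_i$ therefore lies within $C\delta_i$ of $\hat\theta_i$.

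This proves the Frobenius norm statement and shows that the medians on $\mathcal A$ are nonzero. The normal limit follows from the exact law of $\hat\theta_{\mathcal A}$ and the bound $K_{\mathcal A}^{-1}\succeq C_0^{-1}I$. ∎

## S2. Proof of Theorem 3.2

Levels 3 and 1 give $a^{*2}\ge8\log R_3$ and $a^{*2}\ge2\log(pq/R_3)/R_3$. Use the first bound if $R_3\ge\sqrt{\log(pq)}$ and the second otherwise. For large $pq$, uniformly in $r$, we get
$$
a^{*2}\ge\log\log(pq).\tag{S5}
$$

**Lemma S1.** *Fix $\eta\in(0,1)$ and $\rho_0\ge1$. Let $Z_1,\dots,Z_N$ be jointly normal, each $N(0,1)$, with correlation matrix of operator norm at most $\rho_0$. Then $\min_iZ_i\le-(1-\eta)\sqrt{2\log N}+O_P(1)$, uniformly in $N$ and the matrix.*

*Proof.* Each row of the matrix has at most $\rho_0^2/\eta^2$ entries above $\eta$. Greedy selection gives $N'\ge N\eta^2/\rho_0^2$ variables with pairwise correlations at most $\eta$.

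Slepian's (1962) inequality says that the maximum of a centered normal vector with unit variances decreases stochastically when its correlations increase. So $\max_i(-Z_i)$ is stochastically at least $\sqrt\eta\,\zeta_0+\sqrt{1-\eta}\max_{1\le i\le N'}\zeta_i$, with independent standard normal $\zeta_i$. The last maximum is at least $\sqrt{2(1-\eta)\log N'}-O_P(1)$, uniformly in $N'$. ∎

**Part (a).** The classes are nested, so we may take $a=(1-\epsilon)a^*/\sqrt{\rho\kappa}$. Let $\ell$ attain $a^*$, and put $\Delta=\sqrt{d_\ell}\,a^*\to\infty$. Squaring $a^*-\sqrt{2x_\ell}=\sqrt{2x_\ell+2y_\ell}$ gives
$$
\frac\Delta2-\frac{d_\ell y_\ell}\Delta=\sqrt{2\log R_\ell}.\tag{S6}
$$

Call a pattern *minimal* if each of its selected blocks of level $i-1$ has exactly $r_i$ selected children. Fix a minimal support $S_*\in\mathcal S_r$. Under each of its blocks of level $\ell-1$, form $r_\ell$ disjoint cells of unselected children, each of size $\lfloor m_\ell/r_\ell\rfloor-1\ge m_\ell/(3r_\ell)$. There are $R_\ell$ cells in all.

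A *filling* of a cell is a minimal pattern inside one of its blocks, and it has $d_\ell$ coefficients. Since $\binom{m_i}{r_i}\ge(m_i/r_i)^{r_i}$, the number of fillings is at least
$$
\frac13\prod_{i\ge\ell}(m_i/r_i)^{d_\ell/d_i}=\frac13e^{d_\ell y_\ell}.
$$

Fix $\delta\in(0,1/2)$. Independently, leave each cell empty with probability $\delta$, and otherwise give it a uniformly chosen filling. Set $\theta^0=a$ on $S_*$ and on the fillings, and zero elsewhere. This defines a prior on $\Theta(r,a)$ under which the support determines $\theta^0$. The posterior mode maximizes the average probability of exact recovery, so it suffices to bound the success probability of the mode.

By Markov's inequality, at least $R_\ell/2$ cells are filled with probability at least $1-2\delta$. Condition on such a $\theta^0$. For a filled cell $j$, let $\vartheta_j$ be the part of $\theta^0$ in that cell, and put
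$$
\sigma_j^2=\vartheta_j^TK\vartheta_j,\qquad Z_j=\vartheta_j^T(u-K\theta^0)/\sigma_j.
$$
By (A1), $(1-\epsilon)\Delta/\sqrt\rho\le\sigma_j\le(1-\epsilon)\Delta$. The $Z_j$ are standard normal. The $\vartheta_j$ have disjoint supports, so the correlation matrix of the $Z_j$ has norm at most $\rho\le C_0^2$.

Emptying cell $j$ changes the log posterior by at least
$$
d_\ell y_\ell+\log(\delta/3)-\sigma_jZ_j-\sigma_j^2/2.
$$
By (S6), this is positive whenever
$$
Z_j<-\sqrt{2\log R_\ell}+\epsilon\Delta/2-o(1).
$$
Apply Lemma S1 with $\eta=\epsilon/2$, and note that $\sqrt{2\log R_\ell}\le\Delta/2$ by (S6). We obtain
$$
\min_jZ_j\le-\sqrt{2\log R_\ell}+\epsilon\Delta/4+O_P(1).
$$
So with conditional probability tending to one, uniformly in such $\theta^0$, the truth is not a posterior mode. The average success probability is at most $2\delta+o(1)$, and $\delta$ is arbitrary.

**Part (b).** The $\Lambda_\ell$ are nonincreasing in $\ell$, so $\lambda_1,\lambda_2\ge0$. For $\mathcal A\in\mathcal S_r$ we have $N_\ell\le2^\ell R_\ell$, and hence $H_\ell\le x_\ell+y_\ell+\log4$. By (S5), (A3) holds with $\epsilon/3$ in place of $\epsilon$.

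Every active block of level $i$ has at least $d_i$ active coefficients. So an active block $v$ of level $\ell$ satisfies
$$
N_i(\mathcal A_v)\le|\mathcal A_v|/d_i\quad(i\ge\ell),\qquad\log N_\ell\le|\mathcal A_v|(x_\ell+\log8).\tag{S7}
$$
In particular $c(v)\le|\mathcal A_v|\Lambda_\ell$. Since $x_\ell\le x_i$ for $i\ge\ell$,
$$
\sqrt{2\log N_\ell}+\sqrt{2c(v)}\le\{(1+\epsilon/3)\rho|\mathcal A_v|\}^{1/2}a^*\{1+o(1)\}.
$$
Also $\|\theta_v^0\|\ge a|\mathcal A_v|^{1/2}$ and $(1+\epsilon/3)^{3/2}<1+\epsilon$. Hence (A4) holds with $\epsilon/3$, and Theorem 3.1 applies. ∎

## S3. Proof of Theorem 3.3

Here $\Lambda_\ell=\sum_{i\ge\ell}\lambda_i$. Put
$$
H_\ell^*=x_3+\sum_{i\ge\ell}\log(m_i/r_i)=\log(R_{\ell-1}m_\ell\cdots m_3).
$$
When $X^TX=nI$ and $\Sigma=I$, the $u_i\sim N(\theta_i^0,1)$ are independent. With $\varsigma=\psi/(1+\psi)$, the posterior is then
$$
\Pi(S\mid Y)\propto\varsigma^{|S|/2}\exp\{\varsigma\|u_S\|^2/2-\mathrm{pen}(S)\},\tag{S8}
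$$
and given $S\ni i$ we have $\theta_i\sim N(\varsigma u_i,\varsigma)$. The median of $\theta_i$ is therefore zero if $\Pi(i\in S\mid Y)<1/2$. It is nonzero if
$$
\Pi(i\in S\mid Y)\,\Phi(\sqrt\varsigma\,|u_i|)>1/2,\tag{S9}
$$
where $\Phi$ is the standard normal distribution function.

**Part (a).** We have $H_\ell\le H_\ell^*+\log4$, which gives (A3) with $\epsilon/3$. By (S7),
$$
c(v)\le|\mathcal A_v|\{(1+\epsilon/3)\rho(x_3+y_\ell)+a^*\}.
$$
Condition (A4) follows as in Section S2, with $a^\dagger$ in place of $a^*$.

In the orthogonal case, $\xi_T=u_T$, $\hat\theta_D=u_D$ and $\varsigma\to1$. So (S8) bounds the posterior odds by $W^+(T)W^-(D)$ without (A2). Steps 2 and 3 of Section S1 do not use (A2). They give $\Pi(\mathcal A\mid Y)\to1$ and $\min_{i\in\mathcal A}|u_i|\to\infty$ in probability. By (S9), selection is consistent along every sequence in $\Theta(r,a)$, and hence uniformly.

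**Part (b).** We may take $a=(1-\epsilon)a^\dagger$. Put $L=\log(pq)$. Since $r_2r_3$ is bounded, both $a^*$ and $a^\dagger$ are of order $\sqrt L$. Also $H_\ell^*\le L$. It suffices to prove the claim along a further subsequence of any given subsequence.

If $\log r_1=o(L)$, then $a^\dagger\sim a^*$ and Theorem 3.2(a) applies. We may thus assume $\log r_1\ge c_0L$ for a constant $c_0\in(0,1)$, and that one of the following cases holds. In both we take $\mathcal A=S_*$, a minimal support.

*Case 1: $\Lambda_\ell\le H_\ell^*-c_1L$ for some fixed $\ell$ and $c_1>0$.* By (S8), for $i\in\mathcal A$,
$$
\Pi(i\notin S\mid Y)\le\varsigma^{-1/2}e^{\Lambda_1-\varsigma u_i^2/2}.
$$
We can therefore choose the true effects so large that $\Pi(S\supset\mathcal A\mid Y)\to1$ in probability.

The active blocks of level $\ell-1$ contain at least $e^{H_\ell^*}/2$ null coefficients. Let $i$ maximize $|u_i|$ among these, so that $u_i^2/2\ge H_\ell^*-o_P(L)$. Adding $i$ to a support that contains $\mathcal A$ raises the penalty by at most $\Lambda_\ell$. Hence
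$$
\Pi(i\notin S,\ S\supset\mathcal A\mid Y)\le\varsigma^{-1/2}e^{\Lambda_\ell-\varsigma u_i^2/2}=o_P(1).
$$
So $\Pi(i\in S\mid Y)\to1$ in probability. Since $|u_i|$ is bounded away from zero in probability, (S9) gives a false inclusion with probability tending to one.

*Case 2: $\Lambda_i\ge H_i^*-o(L)$ for $i=1,2,3$.* Set all true entries of $\theta^0$ equal to $a$, and let $\ell$ attain $a^\dagger$. Summation by parts gives
$$
\bar\lambda:=\sum_{i\ge\ell}\frac{\lambda_i}{d_i}=\frac{\Lambda_\ell}{d_\ell}+\sum_{i>\ell}\Big(\frac1{d_i}-\frac1{d_{i-1}}\Big)\Lambda_i.
$$
This is a convex combination, and the same combination of the $H_i^*$ equals $x_3+y_\ell$. Put $t=(1-\epsilon)\sqrt{2x_3+2y_\ell}$. Since $x_3\ge c_0L$, we get $t\to\infty$ and $t^2/2-\bar\lambda\to-\infty$.

We have $a-t=(1-\epsilon)\sqrt{2x_\ell}$. Consider an active block of level $\ell$. The probability that $u_i\in[t-1,t]$ for all its $d_\ell$ true coefficients is at least
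$$
R_\ell^{-(1-\epsilon)^2}e^{-O(\sqrt L)}.
$$
There are $R_\ell\ge e^{c_0L}$ such blocks, and they are independent. With probability tending to one, at least one has this property. Let $v$ be the first. Its choice is independent of the null coordinates of $u$.

If $S$ meets $\mathcal A_v$, write $S\cap v=U\cup T$ with $\emptyset\ne U\subset\mathcal A_v$ and $T\subset v\setminus\mathcal A$. Minimality gives $N_i(U)\ge|U|/d_i$. Therefore
$$
\mathrm{pen}(S)-\mathrm{pen}(S\setminus v)\ge|U|\bar\lambda+c^+(T).
$$
By (S8),
$$
\Pi(S\cap\mathcal A_v\ne\emptyset\mid Y)\le\Big\{\sum_{\emptyset\ne U\subset\mathcal A_v}e^{|U|(t^2/2-\bar\lambda)}\Big\}\Big\{\sum_{T\subset v\setminus\mathcal A}e^{\|u_T\|^2/2-c^+(T)}\Big\}.
$$
The first factor tends to zero, since it has boundedly many terms.

For the second factor, repeat (S3) inside the one group containing $v$, with $\tau=1-c_0/2$. The $\tau$th moment of the sum over nonempty $T$ is at most $(1+z_3)^{r_2q}(1+z_2)^m-1$, where
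$$
r_2qz_3\le Cr_1^{-1}e^{H_3^*-\tau\Lambda_3}\to0,\qquad mz_2\le Cr_1^{-1}e^{H_2^*-\tau\Lambda_2}\to0,
$$
and $C$ now depends on $c_0$. So the second factor is $1+o_P(1)$. With probability tending to one, all true coefficients in $v$ have median zero.

**Part (c).** Since $x_\ell\le x_3$, we have $a^*\le a^\dagger$. Level 3 of $a^*$ gives $2x_3\le a^{*2}/4$. With $z=\sqrt{2x_\ell}\le a^*/2$, level $\ell$ gives $2y_\ell\le a^{*2}-2a^*z$. Hence
$$
2x_3+2y_\ell\le\tfrac54a^{*2}-2a^*z=\big(\tfrac98a^*-z\big)^2-\big(z-\tfrac18a^*\big)^2.
$$
It follows that $z+\sqrt{2x_3+2y_\ell}\le\frac98a^*$ for each $\ell$. Example III attains this bound in the limit. ∎

## S4. Proof of Theorem 3.4

Put $M_\ell=N_{\ell-1}m_\ell$, with $N_0=1$. Suppose that at each level $\ell$, every active block has $BF_v>\varphi M_\ell$, and every inactive block with an active parent has $BF_v\le\varphi M_\ell$. By induction on $\ell$, $\widehat M_\ell=M_\ell$ and exactly the active blocks are retained. The flat-prior posterior on $\mathcal A$ is normal and centered at $\widehat B^{GLS}$. It remains to bound the probability that one of these inequalities fails.

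*Inactive blocks.* The squared norm in (3.1) is $\chi^2_{|U|}$, so $\mathbb E\,BF_v=1$. At most $M_\ell$ inactive blocks of level $\ell$ have an active parent. By Markov's inequality, the total failure probability is at most $3/\varphi$.

*Active blocks.* The vector $\Gamma_v^{-1/2}\theta_v^0$ lies in the range of $P_{\mathcal A_v}$. Project on its direction and apply the normal tail bound. Outside an event of probability at most $3/\varphi$, all active blocks satisfy
$$
\|P_{\mathcal A_v}\Gamma_v^{-1/2}\tilde\theta_v\|\ge\|\Gamma_v^{-1/2}\theta_v^0\|-\sqrt{2\log(\varphi N_\ell)}.
$$
Keeping only $U=\mathcal A_v$ in (3.1), we have $BF_v>\varphi M_\ell$ once the left side exceeds $t_v$, where
$$
t_v^2=2(1+\varphi^{-1})\big\{\log(\varphi M_\ell)-\log\pi_v(\mathcal A_v)+\tfrac12|\mathcal A_v|\log(1+\varphi)\big\}.
$$

Under $\mathrm{Beta}(1,b)$, a given set of $j\ge1$ among $b$ children is the selected set with probability
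$$
\frac b{2b-j}\binom{2b}j^{-1}\ge(4eb/j)^{-j}.
$$
For active children of level $i$ we have $j\ge r_i$. By (S7),
$$
-\log\pi_v(\mathcal A_v)\le|\mathcal A_v|\sum_{i>\ell}\frac{\log(4em_i/r_i)}{d_i}.
$$
Also $M_\ell\le4R_\ell m_\ell/r_\ell$ and $|\mathcal A_v|\ge d_\ell$. Hence
$$
t_v^2\le2(1+\varphi^{-1})|\mathcal A_v|\{x_\ell+y_\ell+O(\log\varphi)\}.
$$
By (S5), $\log\varphi=o(a^{*2})$ uniformly in $r$. Using (S7) again,
$$
t_v+\sqrt{2\log(\varphi N_\ell)}\le|\mathcal A_v|^{1/2}a^*\{1+o(1)\}.
$$
So (3.2) gives $BF_v>\varphi M_\ell$ for all active blocks once $pq$ is large.

Finally, $K\succeq\kappa I$ implies $\Gamma_v\preceq\kappa^{-1}I$. On $\Theta(r,a)$ this gives $\|\Gamma_v^{-1/2}\theta_v^0\|\ge\sqrt\kappa\,a|\mathcal A_v|^{1/2}$, which proves the last assertion. ∎
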